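# Effective weights and root-$n$ prediction in the heteroscedastic functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact first-order prediction error of weighted least squares in functional linear regression. One formula covers misspecified variance models, weights that are not integrable, and cut-offs as large as a fixed proportion of the sample size. It is the classical sandwich formula, with one constant added to the modelled variance and another to the true variance. It contains the theorem of Delaigle, Hall and Apanasovich (2009), and it shows that weighting can change the rate of convergence. In particular, for Gaussian curves and a smooth slope, under a power-of-the-mean variance with exponent above one, a predictor with estimated basis and estimated weights is root-$n$ consistent at every square-integrable curve.

**Keywords**: Effective weight; functional linear regression; heteroscedasticity; mean squared error; principal component analysis; random matrix; rate of convergence.

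## 1 Introduction

In functional linear regression a scalar response $Y$ is related to a random curve $X$, defined on a compact interval $\mathcal I$, through

$$Y=\mu(X)+\epsilon,\quad \mu(x)=\alpha+\int_{\mathcal I}\beta\,x,\quad E(\epsilon\,|\,X)=0,\quad {\rm var}(\epsilon\,|\,X)=\sigma(X)^2. \tag{1}$$

Delaigle, Hall and Apanasovich (2009), hereafter DHA, estimate $\mu(x)$ by regressing $Y$ on $r$ principal component scores. They use weights $\tau(X)^{-2}$, where $\tau$ is a possibly incorrect model for $\sigma$. In the notation of section 2.1, their Theorem 3.1 gives the asymptotic mean squared error as

$$\frac{\rho^2}{n}\sum_{j\le r}\frac{x_j^2}{\theta_j}+\Big(\sum_{j>r}b_jx_j\Big)^2,\qquad \rho^2=\frac{E(\sigma^2\tau^{-4})}{\{E(\tau^{-2})\}^2}. \tag{2}$$

They assume that the basis is known, that the scores are independent with all moments finite, and that $r=O(n^{1/2-\eta})$. They also require $\sigma$ and $\tau$ to depend on finitely many scores and to be bounded away from zero and infinity. They indicate, without proof, that some of these conditions can be relaxed.

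The lower bound on the variance is a real restriction. The model that DHA use in practice is a power of $|\mu(X)|$ (Carroll and Ruppert, 1988). If $\mu(X)$ has a positive density near zero and the power is at least one, then $E(\tau^{-2})=\infty$, and (2) says nothing about the variance.

We improve on (2) in three respects. First, we replace it by a formula that holds for cut-offs up to a fixed proportion of $n$, and for weights that may have infinite mean. For bounded weights we need only four moments, $\sigma$ and $\tau$ may depend on the whole curve, and independence of the scores is unnecessary. Secondly, under polynomial decay conditions, we prove (2) for the empirical basis with $r\le n^{1-\eta}$ and no assumption on eigenvalue spacings. Thirdly, we show that under power-of-the-mean variances a fully computable weighted predictor converges at the parametric rate, and we find the constant.

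Rates and central limit theorems for unweighted prediction were given by Cai and Hall (2006), Cardot, Mas and Sarda (2007) and, for heteroscedastic errors, Yeon, Dai and Nordman (2024). The closest work on vanishing variances is that of Baby *et al.* (2023). For standard Gaussian regressors in $d$ dimensions, with $\sigma$ the modulus of a linear form, they showed that the minimax squared error is of order $n^{-1}+(d/n)^2$, up to logarithms. We borrow their use of pilot samples and floored weights. In the functional setting we obtain exact constants, at each curve $x$ and for general variance functionals. Sarantsev (2026) found faster rates from non-integrable weights when estimating a scalar mean.

When the weights are independent of the design and $r$ is proportional to $n$, equation (5) below is familiar from random matrix theory (Silverstein and Bai, 1995). El Karoui and Purdom (2018) used it to compute variances for randomly weighted least squares. Péché (2026) studies the limiting spectrum of weighted covariance matrices. The deterministic equivalents of Cheng (2026) and Ma and Misiakiewicz (2026) assume that quadratic forms of the data concentrate about constants, which fails for our weighted regressors. Other sources of technique are acknowledged in section 5.

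## 2 Methodology

### 2.1 The weighted predictor

We observe independent copies $(X_{[i]},Y_i)$, $1\le i\le n$, of $(X,Y)$, and write $E_n$ for the sample average. Throughout, $E\|X\|^2<\infty$, $\beta,x\in L^2(\mathcal I)$ and $r=r(n)\to\infty$. A functional written without an argument is evaluated at $X$. The letters $c$ and $C$ denote generic positive constants, and $\|\cdot\|_F$ is the Frobenius norm.

Let the covariance operator $K$ of $X$ have eigenvalues $\theta_1\ge\theta_2\ge\dots>0$ and eigenfunctions $\psi_j$ forming a basis. Put $p=r+1$ and

$$b_j=\int\beta\,\psi_j,\qquad x_j=\int(x-EX)\,\psi_j,\qquad Z_j=\theta_j^{-1/2}\int(X-EX)\,\psi_j,$$

$$Z=(1,Z_1,\dots,Z_r)^{\rm T},\qquad z=(1,\theta_1^{-1/2}x_1,\dots,\theta_r^{-1/2}x_r)^{\rm T},$$

$$c_r=\sum_{j\le r}\theta_j^{-1}x_j^2,\qquad d_r=\sum_{j>r}\theta_jb_j^2,\qquad R(x)=\sum_{j>r}b_jx_j,\qquad \mu_r=\mu-R.$$

Let $\mathcal F$ be the space of functionals $f=u^{\rm T}Z$, for which $f(x)=u^{\rm T}z$. With $w=\tau^{-2}$, minimising $E_n\{w(Y-f)^2\}$ over $\mathcal F$ gives the predictor

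$$\bar\mu_w(x)=E_n(w\hat gY),\quad\text{where $\hat g\in\mathcal F$ solves } E_n(w\hat gf)=f(x)\text{ for all }f\in\mathcal F. \tag{3}$$

In each of our results, $\hat g$ is uniquely defined with probability tending to one. Unconditional moments need not exist, so we use the mean squared error conditional on the observed curves,

$${\rm MSE}=\hat v_n(\sigma)+\{E_n(w\hat gR)-R(x)\}^2,\qquad \hat v_n(s)=n^{-1}E_n(w^2s^2\hat g^2). \tag{4}$$

We write ${\rm MSE}_Z$ when we condition only on the observed values of $Z$.

To use the empirical basis, replace $\mathcal F$ in (3) by $\widehat{\mathcal F}$. This is the span of the constants and of the scores on the first $r$ eigenfunctions of the sample covariance operator $\widehat K$.

### 2.2 Effective weights

For $p<n$ and $0<\tau<\infty$ almost surely, there is a unique $\kappa>0$ such that

$$E\Big(\frac{\kappa}{\tau^2+\kappa}\Big)=\frac pn. \tag{5}$$

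We call $\omega=(\tau^2+\kappa)^{-1}$ the *effective weight*. Its upper bound, $1/\kappa$, reflects the fact that an observation which is already fitted exactly gains no influence from further weight.

Put $\Sigma=E(\omega ZZ^{\rm T})$, $\|f\|_\omega^2=E(\omega f^2)$ and $g=z^{\rm T}\Sigma^{-1}Z$, so that $E(\omega gf)=f(x)$ for $f\in\mathcal F$. For a variance functional $s^2$ define

$$v_n(s)=\frac1n\,E\{\omega^2(s^2+\Lambda)\,g^2\},\qquad \Lambda=\kappa\,\frac{E(\omega^2s^2)}{E(\omega^2\tau^2)}. \tag{6}$$

This is the sandwich variance for modelled variance $\tau^2+\kappa$ and true variance $s^2+\Lambda$. The corresponding version of $\rho^2$ is

$$\rho_n^2(s)=\frac{E\{\omega^2(s^2+\Lambda)\}}{(E\omega)^2}=\frac{E(\omega^2s^2)}{E(\omega)\,E(\omega^2\tau^2)}. \tag{7}$$

### 2.3 Adapting to a variance that vanishes with the mean

Choose a working exponent $\gamma\in(1,2]$, and let $n_0=\lfloor n/\log n\rfloor$. Compute $\widehat{\mathcal F}$ from the first $n_0$ curves. From the next $n_0$ pairs compute the unweighted least-squares fit $U\in\widehat{\mathcal F}$. Finally, apply (3) on $\widehat{\mathcal F}$ to the remaining pairs, with

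$$\tau^2=(U^2+\varsigma^2)^{\gamma/2}, \tag{8}$$

where $\varsigma=(r/n)^{1/2}\log n$. For this predictor, MSE is also conditional on the first $2n_0$ pairs.

## 3 Theoretical properties

We shall draw on the following conditions, in which $C$ does not depend on $r$:

$$E(f^4)\le C\{E(f^2)\}^2\quad\text{for all }f\in\mathcal F, \tag{9}$$

$${\rm var}(Z^{\rm T}AZ)\le C\|A\|_F^2\quad\text{for all symmetric }A, \tag{10}$$

$$\sup_jE|Z_j|^k<\infty\quad\text{for each }k\ge1. \tag{11}$$

Independent scores with bounded fourth moments satisfy (10), and (10) implies (9).

**Theorem 3.1.** *Let $\sigma$ and $\tau$ be fixed measurable functionals, with $0<E\sigma^4<\infty$ and $\tau$ bounded away from zero and infinity. Assume either (9) and $r/n\to0$, or (10) and $\limsup r/n<1$. Put $B_r=R(x)-z^{\rm T}\{E(wZZ^{\rm T})\}^{-1}E(wZR)$. If $\sigma$ is bounded away from zero then*

$${\rm MSE}=\{1+o_p(1)\}\{v_n(\sigma)+B_r^2\}. \tag{12}$$

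*If (10) holds and $c_r\to\infty$ then, with or without a lower bound on $\sigma$,*

$${\rm MSE}=\{1+o_p(1)\}\{n^{-1}\rho_n^2(\sigma)\,c_r+B_r^2\}. \tag{13}$$

To treat unbounded weights we place conditions on the effective weight instead. For some $\eta>0$,

$$\kappa\,E(\omega^2)\le(1-\eta)\,E(\omega), \tag{14}$$

$$E(\omega^2f^4)\le C\,(n/p)\,\|f\|_\omega^4\quad\text{for all }f\in\mathcal F, \tag{15}$$

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F,\ \|f\|_\omega=1}E\{\omega^2s^2f^2\,1(s^2>M\tau^2)\}=0. \tag{16}$$

For constant weights, (14) says that $p/n\le1-\eta$. Condition (15) prevents any direction from being determined by only a few observations, and (16) holds whenever $s/\tau$ is bounded.

**Theorem 3.2.** *Let the scores be independent and satisfy (11), and let $n^\eta\le r\le n-2$. Let $\tau$ be an almost surely positive function of $Z$, which may depend on $n$. If (14)–(16) hold with $s^2=E(\sigma^2\,|\,Z)+d_r$, then*

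$${\rm MSE}_Z=v_n(s)+R(x)^2+o_p(n^{-1}\|g\|_\omega^2). \tag{17}$$

*The remainder is $o_p\{v_n(s)\}$ if $s/\tau$ is bounded away from zero.*

Our results on estimated bases use the decay conditions

$$j^a\theta_j\to C_0\in(0,\infty),\qquad |b_j|\le Cj^{-b},\qquad a>1,\quad b>\tfrac12. \tag{18}$$

These allow tied eigenvalues.

**Theorem 3.3.** *Assume (10), (11) and (18), and that $|x_j|\asymp j^{-\nu}$ with $\frac12<\nu<\frac12(a+1)$. Let $\sigma$ and $\tau$ be fixed and bounded away from zero and infinity, and let $cn^{1/(a+2b-1)}\le r\le n^{1-\eta}$ for some $\eta>0$. If the basis is estimated from the same sample, then the ratio of MSE to (2) converges in probability to one.*

**Theorem 3.4.** *Let $X$ be Gaussian and $\beta\ne0$, and suppose that $\sigma^2\le C|\mu|^\gamma(1+|\mu|)^C$. Assume (18) with $b>1+a/(\gamma-1)$, and take $r\asymp n^\zeta$ with $\zeta$ in the nonempty interval*

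$$\frac1{2b-1}<\zeta<\frac{\gamma-1}{2a+\gamma-1}. \tag{19}$$

*Then for every $x\in L^2(\mathcal I)$ the predictor of section 2.3 satisfies, in probability,*

$$n\,{\rm MSE}\to\mu(x)^2\,\frac{E(\sigma^2|\mu|^{2-2\gamma})}{(E|\mu|^{2-\gamma})^2}. \tag{20}$$

We record some consequences and limitations.

(i) Under the assumptions of DHA we have $\kappa\to0$, $\rho_n^2(\sigma)\to\rho^2$ and, for large $r$, $B_r=R(x)$. Thus (13) contains (2). Their centring of $x$ alters only finitely many $x_j$, which has no first-order effect.

(ii) Unweighted least squares has $\rho_n^2=E(\sigma^2)/(1-p/n)$, while $\tau=\sigma$ gives $\rho_n^2=1/E(\omega)$. The second divided by the first is $\{1/E(\omega)-\kappa\}/E(\sigma^2)$. This ratio is nondecreasing in $p/n$ and tends to one as $p/n\to1$. Hence (2) overstates the benefit of weighting when $r$ is comparable with $n$.

(iii) For Gaussian $X$, almost every realisation $x$ has $c_r\sim r$. By (13), regression on the principal components with bounded weights is then never root-$n$ consistent. Theorem 3.4 achieves that rate at all such $x$. The reason is that curves with $\mu(X)$ near zero are almost free of noise and locate the hyperplane $\{\mu=0\}$, leaving only a scale factor to estimate.

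(iv) Theorem 3.4 allows the true variance to be any power of $|\mu|$ with exponent at least $\gamma$. When the exponent equals $\gamma$, the limit is $\mu(x)^2/E(\mu^2/\sigma^2)$. Optimally weighted least squares has the same limit when $\mu$ is known up to a scalar multiple. For $\gamma=2$ it equals $\sigma(x)^2$, as if all $n$ responses had been observed at $x$.

(v) Our cut-offs are deterministic, and the basis is known in Theorems 3.1 and 3.2. We do not claim optimality among all estimators, since a variance that depends on $\mu$ can itself carry information about $\mu$.

## 4 Illustrations

### 4.1 Constant coefficient of variation

The first simulation model of DHA has $\sigma=\sigma_0|\mu|$ for a constant $\sigma_0>0$. For Gaussian curves, Theorem 3.2 can be evaluated in closed form in this model. Let $\phi$ be $\pi$ times the density of $\mu(X)$ at zero.

**Corollary 4.1.** *Let $X$ be Gaussian, $\beta\neq0$, $\sigma=\sigma_0|\mu|$, $\mu(x)\ne0$ and $n^\eta\le r=o(n)$. Take $\tau^2=\mu_r^2+\varsigma^2$, where $0\le\varsigma\to0$, and let $t>0$ solve $t^2-\varsigma^2=rt/(n\phi)$. If $d_r=O(t^2)$ then*

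$${\rm MSE}_Z=\{1+o_p(1)\}\Big[\frac{\sigma(x)^2}{n}+\frac{c_r}{n}\cdot\frac t\phi\cdot\frac{\sigma_0^2t^2+(1+\sigma_0^2)d_r}{t^2+\varsigma^2}+R(x)^2\Big]. \tag{21}$$

When $\varsigma=0$ the weights have infinite mean. The coefficient of $c_r/n$, which is a constant in (2), is then $\sigma_0^2r/(n\phi^2)+(1+\sigma_0^2)nd_r/r$, and tends to zero.

### 4.2 Two cases in which (2) fails

Let $X$ be a centred Gaussian process multiplied by an independent, nonconstant scalar $\varpi$, bounded away from zero and infinity, with $E\varpi^2=1$. By the law of large numbers, $\varpi$ is a functional of $X$. Take $\tau=1$, $\sigma=\varpi$, $r=o(n)$ and $c_r\to\infty$. Then (9) holds, and $v_n(\sigma)\sim E(\varpi^4)c_r/n$, whereas (2) has $\rho^2=1$.

Weighting can also change the bias. Let $X$ be Gaussian, $\sigma=1$ and $w=2+\tanh(\mu-E\mu)$. Suppose that $b_j\ne0$ exactly for even $j$, and that $x_j=0$ for even $j$. Then $R(x)=0$. Put $e=(1,0,\dots,0)^{\rm T}$, $\mathbf b=E\{(\mu-E\mu)Z\}$ and $\ell=E\tanh'(\mu-E\mu)$. Symmetry and Gaussian integration by parts give

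$$E(wZZ^{\rm T})=2I+\ell(e\mathbf b^{\rm T}+\mathbf be^{\rm T}),\qquad E(wZR)=\ell d_re.$$

Hence $B_r=-2\ell d_r/(4-\ell^2\|\mathbf b\|^2)$. This bias is absent from (2), and it dominates the error if $r$ grows slowly enough.

## 5 Proofs

### 5.1 A random matrix result

Write $\overline{\rm tr}=p^{-1}{\rm tr}$. For each $n$, let $(V_i,h_i,\varrho_i)$, $i\le n$, be independent copies of $(V,h,\varrho)\in\mathbb R^p\times(0,1)\times[0,\infty)$, where $p\to\infty$, $nE(VV^{\rm T})=I$ and $nEh=p$. Define

$$S=\sum_i\frac{V_iV_i^{\rm T}}{1-h_i},\qquad N=\sum_i\frac{\varrho_iV_iV_i^{\rm T}}{1-h_i},\qquad \chi=\frac{Eh^2}{Eh},$$

$$\Xi=nE(hVV^{\rm T}),\qquad\Omega=nE\{\varrho(1-h)VV^{\rm T}\},\qquad \xi_A=V^{\rm T}AV-h\,\overline{\rm tr}A.$$

Let $\Omega_M$ be $\Omega$ with $\varrho$ replaced by $\varrho\,1(\varrho>M)$. In this subsection $u$ and $v$ are nonrandom unit vectors.

**Proposition 5.1.** *Suppose that $\chi\le1-\eta$ for some $\eta\in(0,\frac12]$, that $\sup_uE(u^{\rm T}V)^4\le C/(np)$, and that $\lim_M\limsup_n\|\Omega_M\|=0$. Suppose too that for each $\delta>0$, uniformly in symmetric $A$ with $\|A\|\le1$,*

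$$P(|\xi_A|>\delta)=o(p/n),\qquad P(|\xi_A|>\delta,\ h>1-\eta)=o(1/n). \tag{22}$$

*Then $P(S\succeq cI)\to1$ for some $c>0$, and*

$$u^{\rm T}S^{-1}NS^{-1}u=\Psi+o_p(1),\qquad \Psi=u^{\rm T}\Omega u+\frac{\overline{\rm tr}\,\Omega}{1-\chi}\,u^{\rm T}\Xi u. \tag{23}$$

*Proof.* By the Cauchy–Schwarz inequality, an event of probability $o(p/n)$ contributes $o(1)$ to $nE(u^{\rm T}V)^2$. Averaging over a basis, it also contributes $o(1)$ to $(n/p)E\|V\|^2$. Therefore (22) gives

$$\sup_{u,\|A\|\le1}nE\{(u^{\rm T}V)^2\min(1,|\xi_A|)\}\to0,\qquad \overline{\rm tr}\,\Xi-\chi=\frac npE(h\xi_I)\to0. \tag{24}$$

*Step 1: a regularised inverse.* We use the leave-one-out method, as in Silverstein and Bai (1995). Fix $\lambda\in(0,1]$. Let $n/2\le n'\le n$, and let $k$ be a function of $(h,\varrho)$ with $\frac12(1-h)\le k\le2(1-h)$. Put

$$G=\Big(\lambda I+\sum_{i\le n'}\frac{V_iV_i^{\rm T}}{k_i}\Big)^{-1},\quad m=E\,\overline{\rm tr}\,G,\quad y=k+mh,\quad F=n'E\Big(\frac{VV^{\rm T}}y\Big).$$

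Let $G_i$ be $G$ with the $i$th summand deleted, and put $D_i=k_i+V_i^{\rm T}G_iV_i$. We claim that, for some $c_*>0$ and all large $n$,

$$y\ge c_*,\qquad nP(D_1<c_*)\to0,\qquad\sup_uE\big|u^{\rm T}\{G-(\lambda I+F)^{-1}\}u\big|\to0. \tag{25}$$

Call $i$ heavy if $h_i>1-\eta/4$ or $\|V_i\|^2>2$. The expected number of heavy indices is at most

$$p\chi(1-\eta/4)^{-2}+o(p)\le(1-\eta/2)p+o(p).$$

By Bernstein's inequality, outside an event of probability $2e^{-cp}$ there are at most $(1-\eta/4)p$ heavy indices, and the sum of $\|V_i\|^2$ over the others is at most $2p$. The orthogonal complement of the heavy $V_i$ then has dimension $l\ge\eta p/4$. The compression of $G^{-1}$ to it has trace at most $l+16p/\eta$. Jensen's inequality gives ${\rm tr}\,G\ge l^2/(l+16p/\eta)\ge cp$. The same bound holds for $G_1$. In particular $m$, and hence $y$, is bounded below.

If $h_1\le1-\eta$ then $D_1\ge\eta/2$. Otherwise $D_1\ge\frac12\overline{\rm tr}\,G_1-|\xi_{G_1}|$, with $\xi$ evaluated at the first observation. Now $G_1$ is independent of that observation, $\|G_1\|\le1/\lambda$, and $nP(h>\frac12)\le2p$. So, for small $c_*$, (22) gives $nP(D_1<c_*)\le o(1)+4pe^{-cp}\to0$.

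The Sherman–Morrison formula gives $G_i-G=G_iV_iV_i^{\rm T}G_i/D_i$ and $GV_i/k_i=G_iV_i/D_i$. By the Efron–Stein inequality, uniformly in $u$,

$${\rm var}(u^{\rm T}Gu)\le nE\{u^{\rm T}(G_1-G)u\}^2\le c_*^{-2}nE(u^{\rm T}G_1V_1)^4+\lambda^{-2}nP(D_1<c_*)\to0.$$

This display also implies that $\|EG_1-EG\|\to0$ and $E|\overline{\rm tr}\,G_1-m|\to0$.

It remains to identify $EG$. With $T_i=v^{\rm T}V_iV_i^{\rm T}G_iu$ we have

$$v^{\rm T}(I-\lambda G)u=\sum_{i\le n'}T_i/D_i,\qquad E\sum_{i\le n'}T_i/y_i=v^{\rm T}F\,E(G_1)\,u.$$

The first sum is bounded by 2 in modulus. The event $\mathcal E=\{\min_iD_i\ge c_*\}$ has probability tending to one. By the Cauchy–Schwarz inequality,

$$E\Big\{1_{\mathcal E}\sum_i|T_i|\,|D_i^{-1}-y_i^{-1}|\Big\}\le\frac C\lambda\big[nE\{(v^{\rm T}V_1)^2\min(1,|D_1-y_1|)\}\big]^{1/2}.$$

This tends to zero by (24), since $|D_1-y_1|\le|\xi_{G_1}|+|\overline{\rm tr}\,G_1-m|$. Also

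$$E\Big(1_{\mathcal E^c}\sum_i|T_i|/y_i\Big)\le\frac C\lambda\Big[E\Big\{1_{\mathcal E^c}\sum_i(v^{\rm T}V_i)^2\Big\}\Big]^{1/2}\to0,$$

because $E\{\sum_i(v^{\rm T}V_i)^2\}^2\le1+C/p$. Both limits are uniform in $u$ and $v$. Hence $\|I-(\lambda I+F)EG\|\to0$, which completes the proof of (25).

*Step 2: the least eigenvalue.* Taking a Schur complement in the second-moment matrix of $(y^{1/2}V,y^{-1/2}V)$ shows that

$$F^{-1}\preceq(n/n')\,nE(yVV^{\rm T}). \tag{26}$$

Choose $k=1-h$ and $n'=\lceil(1-\eta/2)n\rceil$. By (24)–(26), $m\le(1-\eta/2)^{-1}(1-\chi+\chi m)+o(1)$, so that $m\le3/\eta$ for large $n$. Thus, with probability tending to one, ${\rm tr}\,G\le\varphi\equiv4p/\eta$. The bound $\varphi$ does not depend on $\lambda$.

We now use the barrier method of Batson, Spielman and Srivastava (2012), in the random form developed by Srivastava and Vershynin (2013) and Yaskov (2014). Let $A$ be positive definite with ${\rm tr}\,A\le\varphi$, and put

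$$q=\frac{V^{\rm T}A^2V}{{\rm tr}\,A^2},\qquad Q=V^{\rm T}AV,\qquad\ell=\frac q{1+Q+\varphi q}.$$

The matrix $A_+=(A^{-1}+VV^{\rm T})^{-1}\preceq A$ has trace ${\rm tr}\,A-q\,{\rm tr}(A^2)/(1+Q)$. Since $\ell\varphi<1$, the matrix $A_+^{-1}-\ell I$ is positive definite, and

$${\rm tr}(A_+^{-1}-\ell I)^{-1}\le{\rm tr}\,A_++\frac{\ell\,{\rm tr}\,A^2}{1-\ell\varphi}={\rm tr}\,A\le\varphi.$$

Diagonalising $A$ and using the fourth-moment bound, we get $Eq=1/n$, $Eq^2\le C/(np)$ and $E(qQ)\le C\varphi/(np)$. Consequently

$$E\ell\ge\frac{(Eq)^2}{E\{q(1+Q+\varphi q)\}}\ge\frac cn,\qquad E\ell^2\le\frac C{np}.$$

Start at $A=G$, and apply the update $A\mapsto(A_+^{-1}-\ell I)^{-1}$ with each $V_i$, $n'<i\le n''\equiv\lfloor(1-\eta/4)n\rfloor$. The conditional means of the shifts $\ell$ sum to at least a constant $c'>0$ that is free of $\lambda$. The centred shifts form a martingale with variance $O(1/p)$. Choosing $\lambda<c'/3$, we conclude that

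$$\sum_{i\le n''}V_iV_i^{\rm T}/(1-h_i)\succeq(c'/3)\,I$$

with probability tending to one. The same is true of any fixed set of $n''$ indices.

Partition the sample into a bounded number of blocks of size at most $\eta n/4$, and apply this to the complement of each block. Writing $S_{-i}$ for $S$ without its $i$th summand, we obtain

$$P(S\succeq S_{-i}\succeq cI\text{ for all }i)\to1. \tag{27}$$

*Step 3: bounded $\varrho$.* Suppose that $\varrho\le M$. For a small fixed $t\ne0$ take $n'=n$, $\lambda=t^2$ and $k=(1-h)/(1+t\varrho)$. Then $G=(S+tN+t^2I)^{-1}$. The constants in the $O$ terms below do not depend on $t$ or $n$.

By (24)–(26), $m\le1-\chi+\chi m+O(|t|)+o(1)$, which bounds $m-1$ from above. If $m<1$ then

$$m/y\le1-(1-m)(1-h)+O(|t|).$$

Since $\overline{\rm tr}(\lambda I+F)^{-1}\ge(\lambda+\overline{\rm tr}\,F)^{-1}$, it follows in that case that

$$1\le m(\lambda+\overline{\rm tr}\,F)+o(1)\le1-(1-m)(1-\chi)+O(|t|)+o(1).$$

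Hence $m-1=O(|t|)$ for large $n$. Therefore $y=1-t\varrho(1-h)+(m-1)h+O(t^2)$ uniformly, and

$$(\lambda I+F)^{-1}=I-t\,\Omega+(m-1)\,\Xi+O(t^2).$$

Taking normalised traces gives $(m-1)(1-\chi)=-t\,\overline{\rm tr}\,\Omega+O(t^2)+o(1)$. So, by (25),

$$u^{\rm T}Gu=1-t\Psi+O(t^2)+o_p(1).$$

On the other hand $0\preceq N\preceq MS$, so on the event in (27), $G=S^{-1}-tS^{-1}NS^{-1}+O(t^2)$. Subtract the expansions for $t$ and $-t$, and divide by $2t$. Letting $n\to\infty$ and then $t\to0$ gives (23).

*Step 4: general $\varrho$.* Both main terms in (23) are linear in $\varrho$. The part $\varrho\,1(\varrho>M)$ contributes at most $C\|\Omega_M\|$ to $\Psi$. Its contribution to the left side is

$$\sum_i\frac{\varrho_i1(\varrho_i>M)(1-h_i)(u^{\rm T}S_{-i}^{-1}V_i)^2}{(1-h_i+V_i^{\rm T}S_{-i}^{-1}V_i)^2}.$$

Apply (25) with $\lambda=1$, $k=1-h$ and $n'=n$, together with (27). With probability tending to one, all the denominators are at least $c_*^2$ and all $S_{-i}\succeq cI$. Restrict the $i$th numerator to the event $S_{-i}\succeq cI$, which is independent of observation $i$. The restricted numerators have total expectation at most $C\|\Omega_M\|$. Letting $M\to\infty$ completes the proof. $\square$

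We apply the proposition with $V=\omega^{1/2}(n\Sigma)^{-1/2}Z$, $h=\kappa\omega$ and $\varrho=s^2/\tau^2$.

**Lemma 5.2.** *Let $s$ and $\tau$ be functionals for which (14)–(16) and (22) hold. Suppose that either $\|\Xi\|\to0$ or $E|\xi_I|=o(p/n)$. Then*

$$P\{E_n(wZZ^{\rm T})\succeq c\,\Sigma\}\to1,\qquad\hat v_n(s)=v_n(s)+o_p(n^{-1}\|g\|_\omega^2). \tag{28}$$

*Proof.* Conditions (14)–(16) are exactly the first three hypotheses of Proposition 5.1, and $S=\Sigma^{-1/2}E_n(wZZ^{\rm T})\Sigma^{-1/2}$. Take $u=\Sigma^{-1/2}z/\|g\|_\omega$. After multiplication by $\|g\|_\omega^2$, the quantities $u^{\rm T}S^{-1}NS^{-1}u$, $u^{\rm T}\Omega u$ and $u^{\rm T}\Xi u$ become $n\hat v_n(s)$, $E(\omega^2s^2g^2)$ and $\kappa E(\omega^2g^2)$, respectively. Also $1-\chi=E(\omega^2\tau^2)/E\omega$.

It remains to replace $\overline{\rm tr}\,\Omega$ by $E(\omega^2s^2)/E\omega$. Both are bounded, the latter by (16) with $f$ constant. This suffices if $\|\Xi\|\to0$. In the other case, their difference is $(n/p)E(\omega s^2\xi_I)$, whose modulus is at most $M(n/p)E|\xi_I|+2\|\Omega_M\|$ for every $M$. It therefore tends to zero. $\square$

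### 5.2 Proof of Theorem 3.1

Equation (5) gives $\kappa\asymp p/n$. Hence $\omega$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and $h\le1-\eta$ for some $\eta>0$. This gives (14) and the second part of (22). Conditions (15) and (16) follow from (9), $E\sigma^4<\infty$ and the Cauchy–Schwarz inequality.

If $r/n\to0$ then $\|\Xi\|\to0$ and $E\xi_A^2\le E(\|V\|^2+h)^2=O(p^2/n^2)$ for $\|A\|\le1$. So Lemma 5.2 applies.

Suppose instead that (10) holds. For a square-integrable variable $W$, let $H_W$ be the infinite matrix with entries ${\rm cov}(W,Z_jZ_k)$, $j,k\ge0$, where $Z_0=1$. If $A$ is a finite leading block of $H_W$ then $\|A\|_F^2={\rm cov}(W,Z^{\rm T}AZ)$. Thus (10) yields

$$\|H_W\|_F\le C\,(EW^2)^{1/2}. \tag{29}$$

In particular $\|\Sigma^{-1}-I/E\omega\|_F\le C$. With $A'=\Sigma^{-1/2}A\Sigma^{-1/2}$ we have

$$\xi_A=n^{-1}\omega\,\{(Z^{\rm T}A'Z-{\rm tr}\,A')+({\rm tr}\,A'-{\rm tr}\,A/E\omega)\}.$$

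For $\|A\|\le1$, both bracketed terms are $O(p^{1/2})$ in $L^2$. So $E\xi_A^2\le Cp/n^2$, and Lemma 5.2 applies again. In both cases,

$$\hat v_n(\sigma)=v_n(\sigma)+o_p(\|z\|^2/n).$$

For the bias, put $R^\circ=R-Z^{\rm T}\{E(wZZ^{\rm T})\}^{-1}E(wZR)$. By (3),

$$E_n(w\hat gR)-R(x)=E_n(w\hat gR^\circ)-B_r.$$

Now $E(wZR^\circ)=0$, and $E(R^\circ)^4\le Cd_r^2$ by (9) and Fatou's lemma. Therefore $E\|E_n(wZR^\circ)\|^2\le Cp\,d_r/n$. This is $o(1/n)$, because $rd_r\le r\theta_r\sum_{j>r}b_j^2\to0$. By (28), $E_n(w\hat gR^\circ)=o_p(n^{-1/2}\|z\|)$. If $\sigma$ is bounded below then $v_n(\sigma)\asymp\|z\|^2/n$, and (12) follows from (4).

Finally assume (10) and $c_r\to\infty$. Padded with zeros, $z/\|z\|$ converges weakly to zero in $\ell^2$. By (29), $H_W$ is a compact operator that depends continuously on $W$. So

$$\|H_Wz\|=o(\|z\|),\quad\text{uniformly for $W$ in compact subsets of }L^2. \tag{30}$$

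Since $\kappa$ and $\Lambda$ are bounded, this applies to $W=\omega$ and to $W=\omega^2(\sigma^2+\Lambda)$. The first choice gives $\Sigma^{-1}z=z/E\omega+o(\|z\|)$. The second then gives $nv_n(\sigma)=\{\rho_n^2(\sigma)+o(1)\}c_r$. As $\rho_n^2(\sigma)\asymp1$, (13) follows. $\square$

### 5.3 Proof of Theorem 3.2

We first prove (28), by an argument that does not require $s$ to be a function of $Z$. For independent scores satisfying (11), Whittle's (1960) inequalities for linear and quadratic forms state that

$$\|Z^{\rm T}AZ-{\rm tr}\,A\|_{L^k}\le C_k\|A\|_F,\qquad k\ge2.$$

Fix $k>4/\eta$ and put $L=C_kn^{1/k}$, so that $L=o(p^{1/4})$. As $(n/p)h$ is a probability density bounded by $n$, Jensen's inequality gives

$$(n/p)\,E\{h\,|Z^{\rm T}AZ-{\rm tr}\,A|\}\le L\|A\|_F. \tag{31}$$

Let $\Sigma_0=\Sigma/E\omega=(n/p)E(hZZ^{\rm T})$, so that $V=(h/p)^{1/2}\Sigma_0^{-1/2}Z$. Taking $A=\Sigma_0-I$ in (31) shows that $\|\Sigma_0-I\|_F\le L$. Hence the spectral projection $\Pi$ for the eigenvalues of $\Sigma_0$ below $\frac12$ has rank at most $4L^2$. Write $V'=\Pi V$ and $V''=V-V'$. By (15),

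$$E\|V'\|^2\le4L^2/n=o(p/n),\qquad E\|V'\|^4\le CL^4/(np)=o(1/n). \tag{32}$$

For $\|A\|\le1$ we can write $V''^{\rm T}AV''=(h/p)Z^{\rm T}A'Z$, where $\|A'\|\le2$ and

$$|{\rm tr}\,A'-{\rm tr}\,A|\le p^{1/2}\|(I-\Pi)\Sigma_0^{-1}-I\|_F\le2Lp^{1/2}.$$

Put $\xi_A''=V''^{\rm T}AV''-h\,\overline{\rm tr}A$. Whittle's inequality gives $P(|\xi''_A|>\delta)=O(p^{-k/2})=o(1/n)$, and (31) gives $E|\xi''_A|=o(p/n)$. In particular, $P(\|V''\|^2>2)=o(1/n)$. Moreover,

$$|\xi_A-\xi_A''|\le\|V'\|^2+2\|V'\|\|V''\|,\qquad\xi_I=\xi_I''+\|V'\|^2.$$

Together with (32), these facts prove (22) and $E|\xi_I|=o(p/n)$. Thus (28) holds.

By independence of the scores, $Y-\mu_r$ has conditional mean zero and conditional variance $s^2$, given $Z$. Hence ${\rm MSE}_Z=\hat v_n(s)+R(x)^2$, which proves (17). If $s^2\ge c\tau^2$ then $\Lambda\ge c\kappa$, and so $nv_n(s)\ge c\|g\|_\omega^2$. $\square$

### 5.4 Proof of Theorem 3.3

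Put $T=(K+\theta_rI)^{1/2}$. For an affine functional $f=f_0+\int f_1(X-EX)$, with slope $f_1$, define $\|f\|_T^2=f_0^2+\|Tf_1\|^2$. Note that $\|f\|_T^2\ge Ef^2$.

We use Rudelson's (1999) inequality, applied after symmetrisation in the span of the sample. It states that a random vector $\Upsilon$ in a Hilbert space, with $\|E(\Upsilon\otimes\Upsilon)\|\le1$, satisfies

$$E\|(E_n-E)(\Upsilon\otimes\Upsilon)\|\le C(e_n^{1/2}+e_n),\qquad e_n=n^{-1}\log n\;E\max_{i\le n}\|\Upsilon_i\|^2.$$

Take $\Upsilon=W^{1/2}(1,T^{-1}(X-EX))$ with $0\le W\le1$. By (11) and (18), $\|\Upsilon\|^2$ has $L^k$ norm $O(r)$ for every $k$. So, for bounded $W\ge0$, $r\le n^{1-\eta}$ and every $\eta'>0$,

$$\sup_{\|f\|_T,\|f'\|_T\le1}|(E_n-E)(Wff')|=O_p\{(r\,n^{\eta'-1})^{1/2}\}. \tag{33}$$

The same bound holds for $\Delta=\|T^{-1}(\widehat K-K)T^{-1}\|$, so $\Delta\to0$ in probability.

Let $\hat P$ project onto the first $r$ eigenfunctions of $\widehat K$, and put $\hat Q=I-\hat P$. Fix $\delta\in(0,\frac12)$. Let $P_-$, $Q$ and $Q_+$ project onto the $\psi_j$ with $j\le(1-\delta)r$, $j>r$ and $j>(1+\delta)r$, respectively. The next lemma is a relative form of the argument of Davis and Kahan (1970).

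**Lemma 5.3.** *Assume (11), (18) and $r\le n^{1-\eta}$. With probability tending to one, $Ef^2\ge c\|f\|_T^2$ for all $f\in\widehat{\mathcal F}$, and*

$$\|T\hat Q\|\le C\theta_r^{1/2},\qquad\|\hat QP_-T\|+\|Q_+\hat PT\|\le C_\delta\,\Delta\,\theta_r^{1/2}.$$

*Proof.* We have $(1-\Delta)T^2\preceq\widehat K+\theta_rI\preceq(1+\Delta)T^2$. By the min-max principle, the $r$th and $(r+1)$th eigenvalues of $\widehat K$ equal $\theta_r\{1+o_p(1)\}$. This gives the bound on $T\hat Q$, and also $\|T\widehat K^{-1/2}\hat P\|\le C$. On the range of $\hat P$ it gives $\|Tf_1\|^2\ge\frac32\theta_r\|f_1\|^2$, and hence $Ef^2\ge\frac13\|f\|_T^2$.

The operators $\mathcal X=\hat QP_-K^{1/2}$ and $\mathcal Y=Q_+\hat P\widehat K^{1/2}$ satisfy

$$\mathcal X=(\widehat K\hat Q)\,\mathcal X\,(K^{-1}P_-)+\hat Q(K-\widehat K)K^{-1/2}P_-,$$

$$\mathcal Y=(KQ_+)\,\mathcal Y\,(\widehat K^{-1}\hat P)+Q_+(\widehat K-K)\widehat K^{-1/2}\hat P.$$

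In each identity the last term has norm at most $C\Delta\theta_r^{1/2}$. By (18), the norms of the two outer factors in the first term have product at most $1-c_\delta$, for some $c_\delta>0$. So $\|\mathcal X\|+\|\mathcal Y\|\le C_\delta\Delta\theta_r^{1/2}$. To finish, multiply $\mathcal X$ and $\mathcal Y$ on the right by the uniformly bounded operators $K^{-1/2}P_-T$ and $\widehat K^{-1/2}\hat PT$. $\square$

Write $Qf$ and $\hat Qf$ for the mean-zero functionals with slopes $Qf_1$ and $\hat Qf_1$. Then $R=Q\mu$. Put $\hat R=\hat Q\mu$ and $g_0=z^{\rm T}Z/Ew$.

The decay conditions give $c_r\asymp r^{a+1-2\nu}$ and $\sum_{j>r}x_j^2\le C\theta_rc_r$. Using also the lower bound on $r$, we have

$$|f(x)|\le Cc_r^{1/2}\|f\|_T,\qquad\|g_0\|_T^2\le Cc_r,\qquad\|R\|_T^2\le C/n. \tag{34}$$

Over the window $(1-\delta)r<j\le(1+\delta)r$, we have $\sum\theta_j^{-1}x_j^2\le C\delta c_r$ and $\theta_r\sum b_j^2\le C\delta/n$. Split each slope into its parts below, inside and above the window. Lemma 5.3 then gives, for $f\in\widehat{\mathcal F}$,

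$$\|\hat Qg_0\|_T\le(C_\delta\Delta+C\delta^{1/2})\,c_r^{1/2},\qquad|(Qf)(x)|\le(C_\delta\Delta+C\delta^{1/2})\,c_r^{1/2}\|f\|_T.$$

The slope of $\hat R-R$ is $\hat QP_-\beta+(\hat Q-Q)(I-P_--Q_+)\beta-\hat PQ_+\beta$, so

$$\|\hat R-R\|_T\le C_\delta\Delta\,\theta_r\|T^{-1}P_-\beta\|+(C\delta^{1/2}+C_\delta\Delta)\,n^{-1/2}.$$

Here $\theta_r^2\|T^{-1}P_-\beta\|^2\le C(n^{-1}+r^{-2a}\log r)$, and $\Delta^2r^{-2a}\log r=o_p(1/n)$ by (33). Since $\delta$ is arbitrary, uniformly in $f\in\widehat{\mathcal F}$,

$$\|\hat Qg_0\|_T=o_p(c_r^{1/2}),\quad(Qf)(x)=o_p(c_r^{1/2})\|f\|_T,\quad\|\hat R-R\|_T=o_p(n^{-1/2}). \tag{35}$$

By (30) and (33), uniformly over all affine $f$,

$$E_n(wg_0f)=f(x)-(Qf)(x)+o_p(c_r^{1/2})\|f\|_T. \tag{36}$$

Take $f=\hat g-g_0+\hat Qg_0$, which lies in $\widehat{\mathcal F}$. Then (3), (35) and (36) give $E_n(wf^2)=o_p(c_r^{1/2})\|f\|_T$. Lemma 5.3 and (33) give $E_n(wf^2)\ge c\|f\|_T^2$. Therefore $\|\hat g-g_0\|_T=o_p(c_r^{1/2})$, and by (33) and (30),

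$$n\hat v_n(\sigma)=E(w^2\sigma^2g_0^2)+o_p(c_r)=\{\rho^2+o_p(1)\}c_r.$$

Since $\mu-\hat R\in\widehat{\mathcal F}$, the conditional bias is $E_n(w\hat g\hat R)-\hat R(x)$. By (33)–(35) this equals $E_n(wg_0R)-R(x)+o_p\{(c_r/n)^{1/2}\}$. Taking $f=R$ in (36) shows that the first term is also $o_p\{(c_r/n)^{1/2}\}$. $\square$

### 5.5 Proofs of Corollary 4.1 and Theorem 3.4

In the next lemma, $Z$ may consist of 1 and any $r$ independent standard normal affine functionals of $X$. As before, $\mathcal F$ is their span and $z$ is the value of $Z$ at $x$.

**Lemma 5.4.** *Let $X$ be Gaussian, $\beta\ne0$ and $n^\eta\le r=o(n)$. Define $\tau$ by (8), where $0\le\varsigma\to0$ and $U\in\mathcal F$ satisfies $E(U-\mu)^2\to0$ and $U(x)\to\mu(x)$. Write each $f\in\mathcal F$ as $\alpha_0+\alpha_1U+W$, with $W$ centred and independent of $U$. Let $W_x$ be this last component for $f=z^{\rm T}Z$, and put $m_\gamma=E|\mu|^{2-\gamma}$. Then $\kappa\to0$, $E\omega\to\infty$, condition (15) holds, and, uniformly in $f$,*

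$$\|f\|_\omega^2\sim(\alpha_0^2+EW^2)E\omega+\alpha_1^2m_\gamma,\qquad\Big\|g-\frac{\mu(x)\,U}{m_\gamma}-\frac{W_x}{E\omega}\Big\|_\omega\to0. \tag{37}$$

*Proof.* Since $\tau$ is bounded in probability, (5) gives $\kappa\to0$. Thus $\omega\to|\mu|^{-\gamma}$ in probability, and $E\omega\to\infty$ by Fatou's lemma. Since $\omega U^2\le|U|^{2-\gamma}$, we have $E(\omega U^2)\to m_\gamma$ and $E(\omega^2U^4)=O(1)$. For every $\delta>0$,

$$E(\omega|U|)\le(E\omega)^{1/2}\big[E\{|U|^{2-\gamma}1(|U|\le\delta)\}\big]^{1/2}+\delta^{-1}E(\omega U^2).$$

So $E(\omega U)=o\{(E\omega)^{1/2}\}$, which proves the first part of (37).

Next, $E(\omega^2f^4)\le C\{(\alpha_0^2+EW^2)^2E\omega^2+\alpha_1^4\}$, and $E\omega^2\le E\omega/\kappa=(n/p)(E\omega)^2$. This gives (15).

Finally, $E(W_xW)=W(x)$. Hence the $\omega$-inner product of $f$ with the difference in (37) equals

$$\alpha_0\{1-\mu(x)E(\omega U)/m_\gamma\}+\alpha_1\{U(x)-\mu(x)E(\omega U^2)/m_\gamma\},$$

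which is $o(\|f\|_\omega)$ uniformly in $f$. $\square$

We shall also use the following consequences of (14) and (16): $\Lambda=O(\kappa)$, and $E\{\omega^2(s^2+\Lambda)f^2\}\le C\|f\|_\omega^2$ on $\mathcal F$. Thus substituting (37) into (6) changes $nv_n(s)$ by only $o(1+\|g\|_\omega^2)$. Moreover, $\Lambda E(\omega^2U^2)\le CE(h|U|^{2-\gamma})\to0$.

*Proof of Corollary 4.1.* Here $U=\mu_r$, $\gamma=2$ and $s^2=\sigma_0^2U^2+(1+\sigma_0^2)d_r$. Put $t_0^2=\varsigma^2+\kappa$. Dominated convergence, after rescaling $U$ by $t_0$, gives

$$E\omega\sim\phi/t_0,\qquad E\omega^2\sim\phi/(2t_0^3),\qquad E(\omega^2U^2)\sim\phi/(2t_0).$$

By (5), $t_0\sim t$. Also $\kappa E\omega^2/E\omega\le\frac12+o(1)$, so (14) holds.

The variable $\omega s^2$ is bounded, and for large $M$ the event $s^2>M\tau^2$ implies that $U^2\le Ct^2/M$. By (37), the expectation in (16) is therefore $O(M^{-1/2})$. So Theorem 3.2 applies.

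Since $W_x$ is centred and independent of $U$, and $E(\omega^2s^2U^2)\to\sigma_0^2$, (37) yields

$$nv_n(s)=\sigma_0^2\mu(x)^2+\rho_n^2(s)\,EW_x^2+o(1+\|g\|_\omega^2).$$

Now $EW_x^2=c_r-\{U(x)-EU\}^2/{\rm var}(U)=c_r+O(1)$, and $\|g\|_\omega^2=O(1+tc_r)$. The three moments above show that $\rho_n^2(s)$ is asymptotic to the coefficient of $c_r/n$ in (21), which is of exact order $t$. As $\mu(x)\neq0$, the remainders are relatively negligible. $\square$

*Proof of Theorem 3.4.* By (19), $\zeta<1/(2a+1)$. Apply (33) and Lemma 5.3 to the first subsample. Since $\sum_jb_j^2/\theta_j<\infty$,

$$\|\hat Q\beta\|\le C\Delta\theta_r^{1/2}+Cr^{1/2-b}=o_p(n^{-1/2}).$$

Let $\mu^*$ be the projection of $\mu$ onto $\widehat{\mathcal F}$ in $L^2$ of the law of $X$, and put $R^*=\mu-\mu^*$. Then $R^*$ is $\hat Q\mu$ minus its projection. By Lemma 5.3, the slope of that projection has norm at most $C\theta_r^{-1/2}\|T\hat Q\beta\|\le C\|\hat Q\beta\|$. Hence

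$$R^*(x)=o_p(n^{-1/2}),\qquad E(R^*)^2=o_p(n^{-1}). \tag{38}$$

Now let $Z$ denote an orthonormal basis of $\widehat{\mathcal F}$ whose first element is 1, and let $z$ be its value at $x$. The other elements are independent standard normal variables, and $Z$ is independent of $R^*$. Lemma 5.3 gives $\|z\|^2=O_p(r^a)$.

Since $r^2=o(n_0)$, the average of $ZZ^{\rm T}$ over the second subsample differs from $I$ by $o_p(1)$ in Frobenius norm. Also $E\{Z(Y-\mu^*)\}=0$ and $E\{\|Z\|^2(Y-\mu^*)^2\}=O(r)$. Therefore $E(U-\mu^*)^2=O_p(r/n_0)$. Combining this with (19), (38) and the bound on $\|z\|$, we get

$$E(U-\mu)^2=o_p(\varsigma^2),\qquad U(x)-\mu(x)=o_p(1),\qquad\|z\|^2\varsigma^{\gamma-1}=o_p(1). \tag{39}$$

By passing to subsequences we may assume that (38) and (39) hold almost surely, and we condition on the first two subsamples. The third has size asymptotic to $n$, and Lemma 5.4 applies to it.

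Restricting (5) to the event $|U|\le\varsigma$ gives $\varsigma\kappa/(\kappa+2\varsigma^\gamma)\le Cr/n=o(\varsigma)$. So $\kappa=o(\varsigma^\gamma)$. This implies (14), and also $E\omega\ge c\,\varsigma^{1-\gamma}$. By (37) and (39), $\|g-\mu(x)U/m_\gamma\|_\omega\to0$.

To verify (16) with $s=\sigma$, note that

$$\varrho=\sigma^2/\tau^2\le C(1+|\mu|)^C(1+|\mu-U|/\varsigma)^\gamma.$$

Joint normality and (39) give $E(\varrho^4\,|\,U)\le C(1+|U|)^C$ and $E(f^4\,|\,U)\le3\{E(f^2\,|\,U)\}^2$. Since $\omega\le1$ when $|U|\ge1$, it follows from (37) that

$$E(\omega\varrho^2f^2)\le CE\{\omega(1+|U|)^Cf^2\}\le C(\|f\|_\omega^2+Ef^2)\le C\|f\|_\omega^2.$$

As $\omega\sigma^2\le\varrho$, the expectation in (16) is $O(1/M)$. The argument of section 5.3 now gives (28).

The variables $\omega^2\sigma^2U^2\le\varrho|U|^{2-\gamma}$ are bounded in $L^2$, and converge in probability to $\sigma^2|\mu|^{2-2\gamma}$. Hence $n\hat v_n(\sigma)$ converges in probability to the right side of (20).

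The conditional bias is $E_n(w\hat gR^*)-R^*(x)$. Given the observed values of $Z$, its first term has mean zero and variance at most

$$Cn^{-1}E(R^*)^2\,\varsigma^{-\gamma}E_n(w\hat g^2).$$

By (28), $E_n(w\hat g^2)=O_p(\|g\|_\omega^2)=O_p(1)$. By (38), $E(R^*)^2\varsigma^{-\gamma}\to0$. Thus the bias is $o_p(n^{-1/2})$, and (20) follows. $\square$

## References

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*. arXiv:2306.14288.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.* **34**.

Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probab. Theory Related Fields* **138**.

Carroll, R. J. and Ruppert, D. (1988). *Transformation and Weighting in Regression*. Chapman and Hall.

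Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**.

Delaigle, A., Hall, P. and Apanasovich, T. V. (2009). Weighted least squares methods for prediction in the functional data linear model. *Electron. J. Stat.* **3**. We follow the version arXiv:0902.3319.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**.

Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Péché, S. (2026). Limiting ESD for a weighted sample covariance matrix. arXiv:2610.40368.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164**.

Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

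Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54**.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.* **19**.

Yeon, H., Dai, X. and Nordman, D. J. (2024). Bootstrap inference in functional linear regression models with scalar response under heteroscedasticity. *Electron. J. Stat.* **18**.
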